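\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ka}{\varkappa}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Stationary equilibria of the botnet defense game\\ at an arbitrary speed of execution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov and Bensoussan showed that their four-state mean-field game of botnet defense has at most four stationary equilibria in its four basic pure strategies, all stable, if the rate $\la$ of execution of decisions is large enough. We treat every $\la>0$, under their standing assumptions on the other parameters. There are never more than six such equilibria. Outside an explicit exceptional set of parameters, the largest possible number is exactly five, and the largest possible number of stable ones is exactly four. The exceptional set requires, among other things, that $\la$ be smaller than both recovery rates; whether six equilibria can occur there is left open. We also prove that the original conclusion holds as soon as $\la$ is at least the largest contact rate, and that no smaller multiple of this rate suffices.
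\end{abstract}

{\bf Mathematics Subject Classification (2020)}: 91A16, 92D30, 34D23.

\section{Introduction}

The owner of a computer threatened by a botnet weighs the price of protection against a risk of infection that depends on what all the other owners do. Kolokoltsov and Bensoussan \cite{KB} described this situation by a mean-field game (MFG) with four states, in which a decision to switch the protection on or off is executed at a rate $\la$. Their main result, \cite[Theorem 5.1]{KB}, says that for large $\la$ the stationary problem has at most four solutions, at most one for each of four strategies, and that all of them are stable. No bound on the required $\la$ is given. In the remark following the theorem they point out that it may fail for finite $\la$, where an equation of degree four has to be solved.

Mean-field games go back to \cite{LL} and \cite{HMC}; see \cite{GMS} for finite state spaces. The closest developments of \cite{KB} are the model with $2d$ states of Kolokoltsov and Malafeyev \cite{KM} and the network model of Katsikas and Kolokoltsov \cite{KK}. Both keep $\la$ large and add the regimes of weak interaction and small discount. Neumann \cite{Ne} studies the existence and computation of stationary equilibria, mixed ones included, in general games with finitely many states and actions. The botnet game and its variants also serve as numerical test cases, see e.g.\ \cite{HLSY}. We know of no earlier count of its equilibria at finite $\la$.

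Here we remove the assumption that $\la$ is large and keep only the standing assumptions of \cite{KB}, listed in \eqref{assum} below. We show that a single strategy can carry three solutions, one of them unstable, so the theorem of \cite{KB} does fail for finite $\la$. Counting fixed points strategy by strategy gives the bound eight. Optimality, however, prevents some of these points from being solutions simultaneously. The total is always at most six. Outside the exceptional set \eqref{exc} it is at most five, with at most four stable solutions, and these two bounds are attained (Theorem \ref{thcount}). Next, let $\bar\be$ be the largest contact rate. The conclusion of \cite{KB} holds whenever $\la\ge\bar\be$, the constant $1$ in front of $\bar\be$ is optimal, and for $\la\ge2\bar\be$ the stability is global (Theorem \ref{ththreshold}).

The source of the extra solutions is known in epidemiology as backward bifurcation caused by an increased risk of reinfection, see \cite{HD} and \cite{SHD}. The optimality conditions \eqref{opt} and the fixed points of the acyclic strategies are taken from \cite{KB}. Global stability rests on a criterion of Li and Muldowney \cite{LM}.

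Section \ref{secmodel} recalls the game. Section \ref{secHJB} compares the regions where different strategies are optimal. Section \ref{secfix} finds the number and stability of the fixed points, together with inequalities that must hold when there are several. Section \ref{secMFG} puts the two analyses together and gives the extremal examples. We end with an extension and an open question.

\section{The model}
\label{secmodel}

A computer is defended ($D$) or unprotected ($U$), and infected ($I$) or susceptible ($S$). The population is described by a probability vector $x=(x_{DI},x_{DS},x_{UI},x_{US})$. We shorten the notation of \cite{KB} by writing
\[
p=q^D_{rec},\quad q=q^U_{rec},\quad a=q^D_{inf}v_H,\quad b=q^U_{inf}v_H,\quad \ka=k_D/k_I .
\]
Thus $p,q$ are the recovery rates, $a,b$ are the rates of infection by direct attack, and $k_D,k_I>0$ are the running costs of defense and infection. Defended and unprotected computers become infected at the rates
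\[
\al=a+\be_{DD}x_{DI}+\be_{UD}x_{UI},\qquad \be=b+\be_{DU}x_{DI}+\be_{UU}x_{UI}.
\]
Throughout, $\la>0$ and
\begin{equation}
\label{assum}
p\ge q>0,\quad b>a>0,\quad 0\le\be_{DD}\le\be_{DU},\quad 0\le\be_{UD}\le\be_{UU},\quad 0<\ka\le1 .
\end{equation}
In particular $\be>\al>0$, and the largest contact rate is $\bar\be=\max(\be_{DU},\be_{UU})$.

A strategy $u$ assigns to each state the value $1$ (switch the protection) or $0$ (keep it). If everybody uses $u$, then
\begin{equation}
\label{kin}
\begin{aligned}
\dot x_{DI}&=\al x_{DS}-px_{DI}+\la(u_{UI}x_{UI}-u_{DI}x_{DI}),\\
\dot x_{DS}&=-\al x_{DS}+px_{DI}+\la(u_{US}x_{US}-u_{DS}x_{DS}),\\
\dot x_{UI}&=\be x_{US}-qx_{UI}-\la(u_{UI}x_{UI}-u_{DI}x_{DI}),\\
\dot x_{US}&=-\be x_{US}+qx_{UI}-\la(u_{US}x_{US}-u_{DS}x_{DS}).
\end{aligned}
\end{equation}
For a given $x$, the least average cost $\mu$ of an owner is found from the HJB equation
\begin{equation}
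\label{HJB}
\begin{aligned}
\la\min_{u}u\,(g(UI)-g(DI))+p(g(DS)-g(DI))+k_I+k_D&=\mu,\\
\la\min_{u}u\,(g(US)-g(DS))+\al(g(DI)-g(DS))+k_D&=\mu,\\
\la\min_{u}u\,(g(DI)-g(UI))+q(g(US)-g(UI))+k_I&=\mu,\\
\la\min_{u}u\,(g(DS)-g(US))+\be(g(UI)-g(US))&=\mu,
\end{aligned}
\end{equation}
the minima being over $\{0,1\}$. In the absence of ties, only four strategies can be minimizers:
\begin{itemize}
\item[(i)] always choose $U$;
\item[(ii)] always choose $D$;
\item[(iii)] choose $D$ when susceptible and $U$ when infected;
\item[(iv)] choose $U$ when susceptible and $D$ when infected.
\end{itemize}
The first two are called acyclic and the last two cyclic.

As in \cite{KB}, a \emph{solution} to the stationary MFG problem is a pair $(x,u)$ in which $u$ is one of (i)--(iv), $x$ is a fixed point of \eqref{kin}, and $u$ attains the minima in a solution of \eqref{HJB}. We allow ties, but do not count other strategies, pure or mixed. A solution is \emph{stable} if $x$ is asymptotically stable for \eqref{kin} on the simplex, with $u$ held fixed.

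\section{Analysis of the optimality conditions}
\label{secHJB}

Put $\de=p-q$, $A=\al+p$, $B=\be+q$ and
\begin{gather*}
X=p(\be+\la)-q(\al+\la),\qquad Y=\be(p+\la)-\al(q+\la),\\
V_D=A(B+\la),\qquad V_U=B(A+\la).
\end{gather*}
For each strategy, \eqref{HJB} becomes a linear system. These systems are solved in \cite[Section 3]{KB} for arbitrary $\la$, with the following necessary and sufficient conditions for optimality:
\begin{equation}
\label{opt}
\begin{aligned}
&\text{(i)} && \ka V_U\ge\max(X,Y); \qquad &&\text{(iii)} && \ka V_D\ge X,\quad \ka V_U\le Y;\\
&\text{(ii)} && \ka V_D\le\min(X,Y); \qquad &&\text{(iv)} && \ka V_U\le X,\quad \ka V_D\ge Y.
\end{aligned}
\end{equation}
Direct expansion gives
\begin{gather*}
Y-X=V_U-V_D=\la(B-A),\qquad V_D-X=\al(B+\la)+q(A+\la)>0,\\
X=\de(B+\la)+q(B-A)=\de(A+\la)+p(B-A).
\end{gather*}
Hence all the inequalities in \eqref{opt} become equalities at the point $(\al_*,\be_*)$, where
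\[
T=\de/\ka,\qquad \al_*=T-p,\qquad \be_*=T-q=\al_*+\de .
\]
The coordinates of this point need not be positive.

\begin{prop}
\label{propHJB}
(1) If (iii) is optimal, then $B\ge A$, $\al\ge\al_*$, $\be\ge\be_*$ and
\begin{equation}
\label{edge}
(\al-\al_*)\bigl(\ka(B+\la)+q\bigr)\ge q(\be-\be_*).
\end{equation}

(2) If (iv) is optimal, then $B\le A$, $\de>0$ and $\be\le\be_*$.

(3) Let $\la\le q$ and $\al_*\le q$, and put $\psi(\al,\be)=\al(2B+\la)/\be$. If (iii) is optimal at $(\al_3,\be_3)$ and (iv) is optimal at $(\al_4,\be_4)$, then $\psi(\al_4,\be_4)\le\psi(\al_3,\be_3)$.
\end{prop}

\begin{proof}
(1) We have $\ka<1$, because $\ka V_U\le Y<V_U$. Also
\[
(1-\ka)\la(B-A)=(Y-\ka V_U)+(\ka V_D-X)\ge0,
\]
so $B\ge A$. The condition $\ka V_D\ge X$ reads $\ka(A-T)(B+\la)\ge q(B-A)$. This gives $B\ge A\ge T$, and it is the same as \eqref{edge}.

(2) Here $(1+\ka)\la(B-A)=(Y-\ka V_D)+(\ka V_U-X)\le0$, so $\de\ge\be-\al>0$. The condition $\ka V_U\le X$ reads $\ka(B-T)(A+\la)\le p(B-A)$, whence $B\le T$.

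(3) Solving $\ka V_D\ge X$ and $\ka V_U\le X$ for $\al$, we get respectively
\begin{align*}
\psi&\ge\Bigl[(1-\ka)p-\ka\,\frac{p(q+\la)-\la T}{\be}\Bigr]\,\frac{2B+\la}{\ka(B+\la)+q},\\
\psi&\le\Bigl[p-\ka(p+\la)-\ka\,\frac{q(p+\la)-\la T}{\be}\Bigr]\,\frac{2B+\la}{\ka B+q}.
\end{align*}
Since $T\le p+q$, we have
\[
p(q+\la)-\la T\ge q(p+\la)-\la T\ge p(q-\la)\ge0 .
\]
So both square brackets are nondecreasing in $\be>0$. The fractions multiplying them are positive and increasing, as $\ka\la<2q$. At $\be=\be_*$ both right-hand sides equal $\psi(\al_*,\be_*)$. Since $0<\be_4\le\be_*\le\be_3$, the second inequality gives $0<\psi(\al_4,\be_4)\le\psi(\al_*,\be_*)$. The first then gives $\psi(\al_*,\be_*)\le\psi(\al_3,\be_3)$.
\end{proof}

\section{Analysis of the fixed points}
\label{secfix}

Under strategy (i), the mass $x_{DI}+x_{DS}$ decays like $e^{-\la t}$, and $w=x_{UI}$ satisfies
\[
\dot w=(1-w)(b+\be_{UU}w)-qw+O(x_{DI}+x_{DS}).
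\]
The main term is concave, positive at $0$ and negative at $1$. Thus for every $\la$ there is exactly one fixed point and it is stable, as found in \cite[Proposition 4.1]{KB}. It attracts the whole simplex. The same holds for strategy (ii).

The two cyclic strategies can be treated together. For both, \eqref{kin} has the form
\begin{equation}
\label{cyc}
\begin{aligned}
\dot s&=-sf+q_1y+\la r,\qquad & \dot y&=sf-(q_1+\la)y,\\
\dot z&=rh-q_2z+\la y, & \dot r&=-rh+q_2z-\la r,
\end{aligned}
\end{equation}
with $f=f_0+f_1y+f_2z$ and $h=h_0+h_1y+h_2z$, according to the table
\[
\begin{array}{c|c|c|c|c}
 & (s,y,z,r) & (q_1,q_2) & (f_0,f_1,f_2) & (h_0,h_1,h_2)\\ \hline
\text{(iii)} & (x_{DS},x_{DI},x_{UI},x_{US}) & (p,q) & (a,\be_{DD},\be_{UD}) & (b,\be_{DU},\be_{UU})\\
\text{(iv)} & (x_{US},x_{UI},x_{DI},x_{DS}) & (q,p) & (b,\be_{UU},\be_{DU}) & (a,\be_{UD},\be_{DD})
\end{array}
\]
So $(f,h)=(\al,\be)$ in case (iii) and $(f,h)=(\be,\al)$ in case (iv).

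The fixed points of \eqref{cyc} are given by
\begin{equation}
\label{fix}
r=y,\qquad s=1-2y-z,\qquad sf=(q_1+\la)y,\qquad y(h+\la)=q_2z,
\end{equation}
and all their coordinates are positive. The last equation says that
\[
z=Z(y)=\frac{y(h_0+\la+h_1y)}{q_2-h_2y},\qquad h_2y<q_2 .
\]
Note that $Z(y)/y$ is nondecreasing. Let $\bar y$ be the point where $2y+Z(y)=1$. The fixed points correspond to the roots in $(0,\bar y)$ of
\[
\Phi(y)=(1-2y-Z(y))(f_0+f_1y+f_2Z(y))-(q_1+\la)y .
\]
The function $(q_2-h_2y)^2\Phi(y)$ is a polynomial of degree at most four, and $\Phi(0)>0>\Phi(\bar y)$. Hence there are one or three roots, counted with multiplicity.

To decide their stability, use the coordinates $(y,z,z+r)$. The Jacobian at a fixed point is
\[
\begin{pmatrix}-L_1&P&-f\\ Q&-L_2&h\\ \la&\la&-\la\end{pmatrix},
\]
where $P=sf_2$, $Q=\la+yh_1$ and, by \eqref{fix},
\[
L_1=f+q_1+\la-sf_1=f+\frac{sf_0+Pz}{y},\qquad L_2=h+q_2-yh_2=h+\frac{(h_0+Q)y}{z}.
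\]
Therefore $L_1>f$, $L_2>h$ and $L_1L_2>PQ$. The characteristic polynomial $\xi^3+c_1\xi^2+c_2\xi+c_3$ has the coefficients
\begin{align*}
c_1&=L_1+L_2+\la,\\
c_2&=L_1L_2-PQ+\la(L_1+f)+\la(L_2-h)>\la(L_1+f),\\
c_3&=\la\bigl[(L_1+f)(L_2-h)+(f-P)(Q+h)\bigr].
\end{align*}
Since $Q\le\la+h$, we have $f(Q+h)\le(L_1+f)(\la+h)$, and so
\[
c_3\le\la(L_1+f)(L_2+\la)<c_1c_2 .
\]
By the Routh--Hurwitz criterion the point is stable if $c_3>0$. If $c_3<0$, there is a positive eigenvalue. Finally, $Z'=(Q+h)/(L_2-h)$ and $\Phi'=-(L_1+f)+(P-f)Z'$, so that $c_3=-\la(L_2-h)\Phi'(y)$. We have obtained the following.

\begin{prop}
\label{propthree}
For every $\la>0$, a cyclic strategy has at least one and at most three fixed points. A fixed point is stable if $\Phi'(y)<0$ and unstable if $\Phi'(y)>0$. If there are three, the outer two are stable and the middle one is unstable.
\end{prop}

Call a fixed point \emph{lower} if $\Phi$ has a larger root in $(0,\bar y)$, or if $\Phi'(y)=0$. The next statement replaces the solution of the quartic equation by inequalities at a single point.

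\begin{prop}
\label{proplower}
At a lower fixed point,
\begin{gather}
h_2+\frac{h_1q_2}{h+\la}+h_0>2(h+q_2)+\la,\label{low1}\\
\max\Bigl(\frac{f_2h}{f},\,h_2\Bigr)>2(h+q_2)+\la,\label{low2}\\
\frac{(q_1+\la)h}{f}>2\la+\frac{(h+\la)^2}{q_2}.\label{low3}
\end{gather}
\end{prop}

\begin{proof}
If $\Phi'(y)=0$, replace $(f_0,f_1)$ by $(f_0-\ep y,f_1+\ep)$ with a small $\ep>0$. The point stays fixed, nothing in \eqref{low1}--\eqref{low3} changes, and $\Phi'(y)$ becomes $\ep s>0$. So we may assume that there is a larger root. Mark its quantities by a tilde and write
\[
\tilde y=ty,\qquad \tilde z=tz+\zeta,\qquad t>1,\quad \zeta\ge0 .
\]
Then $\tilde s=1-t(1-s)-\zeta$, $\tilde f<tf+f_2\zeta$ and $\tilde s\tilde f=tsf$. Consequently
\begin{equation}
\label{sec1}
\tilde sf_2\zeta>tf(s-\tilde s)=tf\bigl[(t-1)(1-s)+\zeta\bigr].
\end{equation}
In particular $\zeta>0$ and $\tilde sf_2>f$. Put $H=h_1y+h_2z=h-h_0$. The last equation of \eqref{fix} gives
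\[
q_2\zeta=ty(\tilde h-h)=ty\bigl[(t-1)H+h_2\zeta\bigr].
\]
Thus $h_1$ and $h_2$ are not both zero, so $H>0$, and $t(t-1)H/\zeta=q_2/y-th_2$. Multiply \eqref{sec1} by $H/(f\zeta)$ and use $(1-s)q_2/y=2q_2+h+\la$. This yields
\begin{equation}
\label{sec2}
\tilde s\,\frac{f_2H}{f}+t(1-s)\,h_2>2q_2+h+\la+tH>2(h+q_2)+\la-h_0 .
\end{equation}
The weights $\tilde s$ and $t(1-s)$ are positive, with sum less than $1$. Both $f_2H/f$ and $h_2$ are at most $H/z=h_2+h_1q_2/(h+\la)$, which proves \eqref{low1}. Adding the inequality $\tilde sf_2h_0/f>h_0$ to \eqref{sec2} proves \eqref{low2}.

By \eqref{low1}, $h/z>2(h+q_2)+\la$. Multiply this by $z/y=(h+\la)/q_2$ and substitute $1/y=2+(q_1+\la)/f+(h+\la)/q_2$. The result is \eqref{low3}.
\end{proof}

\begin{prop}
\label{propfast}
If $\la\ge\bar\be$, then each cyclic strategy has exactly one fixed point, and it is stable. If $\la\ge2\bar\be$, this point attracts the whole simplex.
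\end{prop}

\begin{proof}
For $\la\ge\bar\be$ the left-hand side of \eqref{low1} is at most $\la+q_2+h$, so there is no lower fixed point. Hence $\Phi$ has a single root, and $\Phi'<0$ there.

For the second claim we use the theorem of Li and Muldowney \cite{LM}, in the special case of dimension three and the maximum norm. Suppose that a $C^1$ vector field on a simply connected open set has a compact absorbing set and a unique equilibrium. Suppose also that its Jacobian $J$ satisfies
\[
S_l:=J_{ii}+J_{jj}+|J_{il}|+|J_{jl}|\le-c<0\qquad\text{whenever }\{i,j,l\}=\{1,2,3\}.
\]
Then the equilibrium is globally asymptotically stable.

We apply this to the interior of the simplex. All transition rates are bounded, and those along the cycle $s\to y\to z\to r\to s$ are bounded away from zero. So from time $1$ on, all trajectories in the closed simplex lie in one compact subset of the interior.

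Take the coordinates $\xi_1=y+z$, $\xi_2=z+r$, $\xi_3=y+r$. With $F=sf-q_1y$ and $G=rh-q_2z$, system \eqref{cyc} becomes
\[
\dot\xi_1=F+G,\qquad \dot\xi_2=\la(\xi_1-\xi_2),\qquad \dot\xi_3=F-G-\la\xi_3 .
\]
Put $m_1=sf_1-q_1$, $m_2=rh_2-q_2$, $P=sf_2$ and $R=rh_1$. Then
\begin{align*}
2\nabla F&=(-f+m_1+P,\ -f-m_1+P,\ -f+m_1-P),\\
2\nabla G&=(-h+R+m_2,\ h-R+m_2,\ h+R-m_2),
\end{align*}
and therefore
\begin{align*}
S_1&=\max(m_1-f-R,\ m_2-h-P)-\la,\\
S_2&=m_1+m_2-f-h+\max\bigl(|f+m_1-P|,\ |h+m_2-R|\bigr)-\la,\\
S_3&=\max(m_1-f+R,\ m_2-h+P)-\la .
\end{align*}
We have $m_1\le s\bar\be-q$, $m_2\le r\bar\be-q$, $0\le P\le s\bar\be$ and $0\le R\le r\bar\be$. Hence each $S_l$ is at most $2\bar\be(s+r)-q-\la\le-q$.
\end{proof}

\section{Counting the solutions to the stationary MFG problem}
\label{secMFG}

We call a solution of case (iii) or (iv) lower if its fixed point is lower. At a fixed point of case (iv), equations \eqref{fix} give
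\begin{equation}
\label{four}
\frac{x_{DI}}{x_{UI}}=\frac{\al+\la}{p},\qquad \frac{\be}{x_{UI}}=2B+\la+\theta,\qquad\text{where }\ \theta=\frac{\be(\al+\la)}{p}-q .
\end{equation}
The count is governed by the sign of $\theta$. Multiple solutions in case (iv) force one sign, and multiple solutions in case (iii) force the other.

\begin{prop}
\label{propiv}
At a lower solution of case (iv) we have $\theta<0$. Such a solution can exist only if
\begin{equation}
\label{exc}
\la(\la+p)<pq,\qquad \be_{DU}>\max(\be_{UU},\,2p+\la)\qquad\text{and}\qquad b-a\le p-q .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{low3} and $\al<\be$,
\[
\be(\al+\la)^2<p\bigl[(q+\la)\al-2\la\be\bigr]<p(q-\la)\al .
\]
This gives both $\be(\al+\la)<pq$ and $\la^2<p(q-\la)$. By \eqref{low2} and \eqref{assum}, $\be_{DU}>2A+\la$. Proposition \ref{propHJB} gives $B\le A$, so $b-a\le\be-\al\le\de$. Using $B\le A$ once more,
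\[
\min(\be_{DU},\be_{UU})<\frac{\be}{x_{DI}+x_{UI}}=\be+p\,\frac{B+\la}{A+\la}\le\be+p<2A<\be_{DU}.
\]
Hence $\be_{UU}<\be_{DU}$.
\end{proof}

\begin{prop}
\label{propexcl}
Suppose that there are a lower solution of case (iii) and a solution of case (iv). Then $\theta>0$ at the latter, and there is no solution of case (ii).
\end{prop}

\begin{proof}
We attach the indices $3$ and $4$ to the two solutions and put $v_j=\be_j+\la$. By Proposition \ref{propHJB},
\[
\de>0,\qquad 0<\be_4\le\be_*\le\be_3,\qquad \al_*\le\al_3,\qquad \be_3>\de .
\]

\emph{Step 1.} We claim that
\begin{equation}
\label{centre}
\al_*(\be_*+\la)<pq .
\end{equation}
By \eqref{low3}, $\al_3v_3<q\be_3(p+\la)/(\be_3+\la)$. If $\be_3\le p$, the right-hand side is at most $pq$, and \eqref{centre} follows.

Let $\be_3>p$. Then $\al_3v_3<q\be_3$, so $\al_*<q$ and $\be_*<p$. Suppose that \eqref{centre} fails. Then $\al_*v_3\ge pq$, and
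\[
(T-\de)v_3=(\al_*+q)v_3>2pq>(2p+\al_*-q)q=(T+\de)q .
\]
After division by $T$, this says that $v_3>\ka(B_3+\la)+q$. Now \eqref{edge} gives
\[
\al_3v_3\ge\al_*v_3+q(\be_3-\be_*)\ge q(p+\be_3-\be_*)>q\be_3,
\]
a contradiction. So \eqref{centre} holds. Since $\be_*=\al_*+\de$, it implies
\begin{equation}
\label{centre2}
\al_*<q,\qquad \be_4\le\be_*<p,\qquad T<p+q .
\end{equation}

\emph{Step 2.} We show that $\theta>0$. Let $w$ be the value of $x_{UI}$ at the solution of case (iv). By \eqref{four} and \eqref{low1} respectively,
\begin{gather*}
\frac bw+\be_{UU}+\be_{DU}\frac{\al_4+\la}{p}=2B_4+\la+\theta,\\
b+\be_{UU}+\be_{DU}\frac{q}{v_3}>2B_3+\la\ge2B_4+\la .
\end{gather*}
Subtracting, we get
\begin{equation}
\label{key}
b\Bigl(\frac1w-1\Bigr)+\be_{DU}\Bigl(\frac{\al_4+\la}{p}-\frac q{v_3}\Bigr)<\theta .
\end{equation}
If $\la\ge q$, then $(\al_4+\la)v_3>\la(\de+\la)\ge pq$, and \eqref{key} gives $\theta>0$.

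Let $\la<q$ and suppose that $\theta\le0$. Then \eqref{four} and Proposition \ref{propHJB}(3) give
\[
\be_{UU}<\frac{\be_4}{w}\le2B_3+\la,\qquad
\be_{UD}<\frac{\al_4}{w}\le\psi(\al_4,\be_4)\le\frac{\al_3}{\be_3}(2B_3+\la).
\]
This contradicts \eqref{low2} at the solution of case (iii). Hence $\theta>0$ for all $\la$.

\emph{Step 3.} We bound $b$. Since $v_3>\be_4$, the coefficient of $\be_{DU}$ in \eqref{key} exceeds $\theta/\be_4$. Therefore
\begin{equation}
\label{bbar}
0<b<\bar b\,\Bigl(1-\frac{\be_{DU}}{\be_4}\Bigr),\qquad\text{where }\ \bar b=\frac{\theta w}{1-w}=\frac{\theta\be_4}{v_4+2q+\theta}>0 .
\end{equation}
We have $(\be_4-\de)v_4<pq$: this is trivial if $\be_4\le\de$, and follows from \eqref{centre} otherwise. Thus $\be_4v_4<pq+\de v_4$. As $\al_4<\be_4$, it follows that $\theta<\de v_4/p$. The last expression for $\bar b$ increases with $\theta$, so
\[
\bar b<\frac{\de\be_4v_4}{(p+\de)v_4+2pq}<\frac{\de(pq+\de v_4)}{2\de v_4+2pq}=\frac\de2 .
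\]

\emph{Step 4.} Suppose that there is a solution of case (ii), with infection rates $\al_2,\be_2$. At this solution $x_{UI}=0$ and $x_{DI}=\al_2/(\al_2+p)<\be_2/\be_4$, by \eqref{centre2}. Hence $\be_2\le b+\be_{DU}\be_2/\be_4$, and \eqref{bbar} gives $\be_2<\bar b<\de/2$.

On the other hand, the condition $\ka V_D\le Y$ implies $\ka p(\be_2+q+\la)\le\be_2(p+\la)$. Multiplying by $T$ and using \eqref{centre2}, we get
\[
\de p(q+\la)\le\be_2\bigl[p(T-\de)+\la T\bigr]<2\be_2\,p(q+\la).
\]
So $\be_2>\de/2$, a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thcount}
Let \eqref{assum} hold and let $\la>0$ be arbitrary.

(1) The stationary MFG problem has at most six solutions. At most one of the cases (i)--(iv) contains more than one solution.

(2) Unless all three inequalities \eqref{exc} hold, there are at most five solutions, and at most four of them are stable.

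(3) Both bounds in (2) are attained, for parameters with $\be_{DU}\le\be_{UU}$ and $p=q$.
\end{theorem}

\begin{remark}
Statement (2) applies whenever $\la\ge q$. It applies for all $\la$ if $\be_{DU}\le\be_{UU}$, that is, if defense does not make an infected computer more contagious to unprotected ones. It also applies for all $\la$ under each of the three simplifying assumptions used in \cite{KB}, since these imply $\be_{DU}=\be_{UU}$, $p=q$ and $p-q<b-a$ respectively.
\end{remark}

\begin{proof}
Let $n_1,\dots,n_4$ be the numbers of solutions in the four cases. By Section \ref{secfix}, $n_1,n_2\le1$ and $n_3,n_4\le3$, and each cyclic case has at most two stable solutions. If a cyclic case has two or more solutions, then one of them is lower. By Propositions \ref{propiv} and \ref{propexcl}, $n_3\ge2$ and $n_4\ge2$ cannot hold together. This proves (1).

If \eqref{exc} fails, then $n_4\le1$. If also $n_3\le1$, there are at most four solutions. If $n_3\ge2$, then $n_2+n_4\le1$ by Proposition \ref{propexcl}. So there are at most $1+1+3$ solutions, and at most $1+1+2$ stable ones. This proves (2).

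For (3), take
\begin{gather*}
p=q=1,\qquad \la=\tfrac{11}{20},\qquad \be_{DD}=\be_{DU}=0,\qquad \be_{UD}=\be_{UU}=\tfrac{14}{5},\\
b=a+\ep,\qquad \ka=\ep/k,
\end{gather*}
with $a,k,\ep>0$ to be chosen in this order. Then $\be=\al+\ep$, $X=\ep$ and $Y=(1+\la)\ep$. The first three conditions \eqref{opt} become
\[
\text{(i) } V_U\ge(1+\la)k;\qquad \text{(ii) } V_D\le k;\qquad \text{(iii) } V_D\ge k,\ \ V_U\le(1+\la)k .
\]
We check that they hold strictly in the limit $\ep=0$, where $V_D$ and $V_U$ both equal $W(\al)=(\al+1)(\al+1+\la)$.

In case (iii), equations \eqref{fix} give $x_{UI}=\al(\al+\la)/W(\al)$. So the fixed points correspond to the positive roots of the cubic
\[
(\al-a)W(\al)-\tfrac{14}{5}\al(\al+\la)=\al\bigl(\al-\tfrac1{20}\bigr)\bigl(\al-\tfrac15\bigr)-aW(\al).
\]
For small $a>0$ it has three simple roots, all in $(a,1/4)$. Let $\al'$ be the smallest, and choose $k$ with $W(a)<k<W(\al')$. Then $1+\la<k<9/4$, and at all three roots
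\[
k<W<W(1/4)=9/4<(1+\la)^2<(1+\la)k .
\]
In case (ii) we have $\al=a$, so $W<k$. In case (i) we have $x_{UI}=\al/(\al+1)$, so $\al>9/5$ and $W>9>(1+\la)k$.

Simple roots and strict inequalities persist for small $\ep>0$, and then \eqref{assum} holds. We obtain five solutions. By Section \ref{secfix}, exactly four of them are stable.
\end{proof}

The next result specifies how large $\la$ has to be in \cite[Theorem 5.1]{KB}.

\begin{theorem}
\label{ththreshold}
All parameters below are subject to \eqref{assum}.

(1) If $\la\ge\bar\be$, there is at most one solution in each of the cases (i)--(iv), and all solutions are stable. If $\la\ge2\bar\be$, then for every solution $(x,u)$ all trajectories of \eqref{kin} with the strategy $u$ converge to $x$.

(2) For every $c<1$ there are parameters with $\la>c\bar\be$ for which case (iii) contains three solutions, one of them unstable.

(3) There are values of the other parameters for which four solutions exist for all sufficiently large $\la$.
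\end{theorem}

\begin{proof}
Statement (1) follows from Proposition \ref{propfast} and the first paragraph of Section \ref{secfix}.

(2) Let $\la=1$ and $\be_{DD}=\be_{DU}=0$. Fix $\be_{UU}=d>1$ with $cd<1$, and fix $b\in(0,d-1)$. Put $p=q=\ep$, $a=\ep a'$ and $\be_{UD}=\ep c'$. By \eqref{fix}, the fixed points of case (iii) correspond to the roots $w=x_{UI}\in(0,1)$ of
\[
\ep^{-1}\Bigl(\al(\be+\la)-w\bigl[\al(B+\la)+q(A+\la)\bigr]\Bigr).
\]
As $\ep\to0$, this function tends to
\[
(a'+c'w)\chi(w)-w,\qquad \chi(w)=(1-w)(1+b+dw).
\]
Since $\chi'(0)>0$, we can choose $0<w_1<w_2<1$ and $c'>0$ with $c'\chi(w_1)<1<c'\chi(w_2)$. For small $a'>0$ the limit function has the signs $+,-,+,-$ at $0,w_1,w_2,1$. So for small $\ep$ there are three fixed points, and the middle one is unstable.

Moreover, $X/V_D<(b+d)/(b+d+1)$, while $Y/V_U\to1$ uniformly in $w$. Fix $\ka$ strictly between $(b+d)/(b+d+1)$ and $1$. Then for small $\ep$ all three points are solutions.

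(3) Take
\begin{gather*}
p=4,\quad q=1,\quad a=1,\quad b=\tfrac{18}{5},\quad \ka=\tfrac12,\\
\be_{DD}=\be_{DU}=\tfrac35,\quad \be_{UD}=2,\quad \be_{UU}=\tfrac{16}{5}.
\end{gather*}
By \eqref{fix}, as $\la\to\infty$ the cyclic fixed points have $y\to0$, and $z$ tends to the root in $(0,1)$ of $(1-z)(f_0+f_2z)=q_2z$. In each of the four cases, let $z$ be the limiting infected fraction. Then
\[
(\al,\be)=\bigl(1+2z,\ \tfrac{18+16z}{5}\bigr)\ \text{ in (i), (iii)},\qquad
(\al,\be)=\bigl(\tfrac{5+3z}{5},\ \tfrac{18+3z}{5}\bigr)\ \text{ in (ii), (iv)}.
\]
The table shows the equation for $z$, the position of its root, and the strict form of \eqref{opt} in the limit.
\[
\begin{array}{c|c|c|c}
\text{(i)} & (1-z)\be=z & z>3/4 & \be>5,\ \ \be<2\al+1\\
\text{(ii)} & (1-z)\al=4z & z<1/3 & \al<2,\ \ 2\be>3\al+4\\
\text{(iii)} & (1-z)\al=z & z=1/\sqrt2 & \al>2,\ \ \be>2\al+1\\
\text{(iv)} & (1-z)\be=4z & z>1/3 & \be<5,\ \ 2\be<3\al+4
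\end{array}
\]
In each row the position of the root implies the last two inequalities. So all four fixed points are solutions for large $\la$.
\end{proof}

\section{Discussion}

The count of fixed points and the local stability analysis in Section \ref{secfix} use no order relations between the rates. They therefore apply to the model of \cite{KM} with $d$ levels of protection, provided its recovery and direct infection rates are positive. There a non-degenerate strategy sends the infected to one level and the susceptible to another or the same level. The mass at the remaining levels decays like $e^{-\la t}$, and for two distinct levels one is left with \eqref{cyc}. Hence that model has at most $d+3d(d-1)$ non-degenerate stationary solutions for every $\la$. It has at most $d^2$, all stable, once $\la$ is at least the largest contact rate.

For the four-state game one question about the count remains open. In the exceptional set \eqref{exc}, where execution is slower than recovery and defended computers are the more contagious ones, we have proved only the bound six. By Theorem \ref{thcount}(1), six solutions would have to consist of three in case (iv) and one in each of the other cases. We have neither constructed nor excluded this configuration, and we expect the bound five to hold there as well.

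\end{document}
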